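# On the Exact Exponents and the Second-Order Threshold of Finite-Alphabet Decisionmaking Under a Mutual Information Constraint

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Bayesian decision problem with finitely many states and actions is repeated $n$ times independently. Each observation carries at most $R$ nats about its state and may have a finite alphabet of any size. For a loss level strictly between the Bayes risks with perfect information and with none, we study the least probability that the average loss exceeds that level. Above the rate-distortion threshold we find its exact exponent whenever it is nonzero. For positive $R$ below the threshold we find the probability of success within constant factors. Both results also hold for adaptively chosen observations. For identically distributed observations and $R$ near the threshold, we prove a uniform Gaussian approximation, which gives the total information needed for a fixed failure probability within $O(1)$ nats.**

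*Index Terms*—**Statistical decision theory, mutual information, rate-distortion theory, error exponent, strong converse, second-order asymptotics.**

## I. Introduction and Motivation

Kanaya and Nakagawa [1] gave the rate-distortion function a meaning that involves no coding. A decisionmaker sees $n$ independent states through the same stochastic matrix and then chooses $n$ actions, each of which may depend on all the data. By their decisionmaking theorem, $R(P,L)$ nats per observation suffice to keep the average loss below any level greater than $L$, with probability tending to one. By their converse, with less information the probability of exceeding $L$ stays bounded away from zero.

These theorems do not say how reliable the best procedure is with a given amount of information. An exponent is proposed in [1, Theorem 5], but its proof gives only one inequality. The equality stated there cannot hold for every rule, since at the loss levels considered here a constant rule fails with probability tending to one.

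Later work settles several restricted versions of the question. For one fixed observation matrix, the failure exponent is contained in the results on noisy source coding of Weissman and Merhav [2] and Weissman [3]. The corresponding success exponent is due to Kang, Cao, and Liu [4], and was extended by Wu and Joudeh [5]. For systems whose decoder acts letter by letter, Kostina and Verdú [6, Theorem 22] proved a Gaussian approximation governed by the variance of the distortion, and Kochman and Wornell [7] studied exponents. Kalantari, Kosut, and Sankar [8] found the first-order information requirement under tail constraints when the output of a memoryless channel is itself the reproduction. If the whole block of states may be observed jointly, the problem is different and has no strong converse [9].

We optimize over the observation and the compound decision rule together. Bounds from the method of types are not uniform in the observation alphabet, which may now grow with $n$. Nor may one assume letterwise decisions: we show that they can lose an arbitrarily large factor in the exponent, even with the best observation for them.

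For finite problems and loss levels satisfying (1) below, we prove three main theorems.

- Theorem 3 gives a single-letter formula for the optimal failure exponent at every rate above the threshold at which failure cannot be avoided altogether. It covers adaptive observations.
- Theorem 4 gives the optimal success probability within constant factors at every positive rate below the threshold. Its exponent is what one expects from optimizing the result of [4]. The prefactor and the uniformity over all alphabets and adaptive observations are the additions.
- Theorem 5 approximates the optimal failure probability, in the nonadaptive model of [1], uniformly over a fixed interval of rates around the threshold. Its converse applies to all compound rules, and it does not require the optimal test channel to be unique.

The main new step for Theorem 5 is to show that near ties between actions waste information (Lemma 3). As a result, a compound rule gains very little near the threshold.

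## II. Definition of the Basic Functions and Their Properties

Let $S$ have a strictly positive prior $P$ on a finite set $\Theta$. Let $\mathcal A$ be a finite action set and $\rho:\Theta\times\mathcal A\to[0,1]$ a loss function; the range is only a choice of scale. We write $\rho_a=\rho(\cdot,a)$ and delete duplicate actions, so that these vectors are distinct. Logarithms are natural, and $Q$ is the standard Gaussian tail function. Throughout, $L$ is fixed with

$$\mathbb E\min_a\rho(S,a)<L<\min_a\mathbb E\rho(S,a). \tag{1}$$

An *observation* is a stochastic matrix $W:\Theta\to\mathcal X$, where $\mathcal X$ is any finite set. We denote its mutual information by $I(P,W)$, its output law by $\mu$, and the posterior given $X=x$ by $\pi_x$. Letters with $\mu(x)=0$ are discarded.

Let $S_1,\dots,S_n$ be independent copies of $S$, observed through $W$ as $X_1,\dots,X_n$. A compound rule chooses actions $a_i=\Psi_i(X^n)$ and incurs the total loss $T=\sum_i\rho(S_i,a_i)$. Define

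$$\epsilon_n(R)=\inf_{\mathcal X,\ W:\,I(P,W)\le R}\ \min_{\Psi}\ \Pr[T>nL].$$

In the *adaptive* model, the matrix $W_i$ used at stage $i$ may depend on $X^{i-1}$, subject to $I(P,W_i)\le R$ for every history. The corresponding infimum is $\epsilon_n^{\rm ad}(R)\le\epsilon_n(R)$. In both models the states are conditionally independent given $X^n$, and $S_i$ has the posterior determined by $W_i$ and $X_i$.

Let $\mathcal V_R$ be the compact convex set of test channels $V:\Theta\to\mathcal A$ with $I(P,V)\le R$. By data processing, an observation with $I(P,W)\le R$ followed by any map $\mathcal X\to\mathcal A$ belongs to $\mathcal V_R$. Put

$$R_0=\min\{I(P,V):\mathbb E_V\rho\le L\},\qquad R_\infty=\min\{I(P,V):\rho\le L\text{ almost surely}\},$$

with $\min\emptyset=\infty$. The threshold $R_0>0$ is the function $R(P,L)$ of [1]. Clearly $\epsilon_n(R)=0$ for $R\ge R_\infty$.

To define the exponents, let

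$$m_x(t,a)=\sum_\theta\pi_x(\theta)e^{t(\rho(\theta,a)-L)},\qquad \kappa_x(t)=\log\min_a m_x(t,a),\qquad M_V(t)=\mathbb E_Ve^{t(\rho-L)}.$$

The *reliability function* is

$$E(R)=\sup_{W:\,I(P,W)\le R}\ \sup_\nu\Big\{-\log\sum_x\mu(x)\exp\Big(\sum_{j=1}^k\nu_j\kappa_x(t_j)\Big)\Big\}, \tag{2}$$

where $\nu$ ranges over probability distributions with masses $\nu_j$ at finitely many points $t_j\ge0$. We also put

$$E_1(R)=-\log\inf_{V\in\mathcal V_R}\inf_{t\ge0}M_V(t),\qquad F(R)=-\log\max_{V\in\mathcal V_R}\inf_{t\le0}M_V(t).$$

The function $E_1$ is (2) restricted to $k=1$. It is the best Chernoff exponent of letterwise rules $a_i=\psi(X_i)$.

For a bounded random variable $Y$, let

$$J(Y)=-\log\inf_{t\in\mathbb R}\mathbb Ee^{t(Y-L)},\qquad \zeta(Y)=\operatorname{sgn}(L-\mathbb EY)\sqrt{2J(Y)}.$$

We write $\zeta(V)$ when $Y$ is the loss under $V$. Our last basic function is

$$z(R)=\sup_{V\in\mathcal V_R}\zeta(V)=\begin{cases}\sqrt{2E_1(R)},&R\ge R_0,\\-\sqrt{2F(R)},&R<R_0.\end{cases} \tag{3}$$

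Suppose that $R<R_0$. The function $M_V(t)$ is affine in $V$ and convex in $t$. By (1), some constant action has loss below $L$ with positive probability, so $\max_VM_V(t)\to\infty$ as $t\to-\infty$. The minimax theorem therefore gives a saddle point $(V_R,t_R)$:

$$M_V(t_R)\le e^{-F(R)}\le M_{V_R}(t)\qquad(V\in\mathcal V_R,\ t\le0). \tag{4}$$

Since $V_R$ has mean loss greater than $L$, we have $0<F(R)<\infty$ and $t_R<0$. Moreover, $V_R$ attains (3), and $t_R$ minimizes $M_{V_R}$ over $\mathbb R$.

We use the classical dual form of the rate-distortion function [10, Sec. 2.5], [11, Sec. 9.4]. For any loss $\ell\ge0$, write $D_\ell(R)=\min_{V\in\mathcal V_R}\mathbb E_V\ell$, $\ell_{\min}=\mathbb E\min_a\ell(S,a)$, and $\ell_{\max}=\min_a\mathbb E\ell(S,a)$.

**Lemma 1 ([10], [11]):** Let $R>0$ and $d=D_\ell(R)>\ell_{\min}$. Then $d<\ell_{\max}$, and the rate-distortion function of $\ell$ has a derivative $-\lambda<0$ at $d$. There is a function $c:\Theta\to[1,\infty)$ with $\mathbb E\log c(S)=R+\lambda d$ such that, for every $a$, the measure

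$$q_a(\theta)=P(\theta)c(\theta)e^{-\lambda\ell(\theta,a)}$$

has total mass at most one.

For a distribution $\pi$ on $\Theta$, it follows that

$$0\le D(\pi\|q_a)=D(\pi\|P)-\pi\cdot\log c+\lambda\,\pi\cdot\ell_a. \tag{5}$$

Averaging gives, for every $W$ and every $\psi:\mathcal X\to\mathcal A$,

$$0\le\mathbb E\,D(\pi_X\|q_{\psi(X)})=I(P,W)-R+\lambda\big(\mathbb E\ell(S,\psi(X))-d\big). \tag{6}$$

Taking first a useless and then a perfect observation, we obtain

$$\frac{R}{\ell_{\max}-d}\le\lambda\le\frac{\log|\Theta|}{d-\ell_{\min}}. \tag{7}$$

The next lemma says that a nearly optimal observation leaves the loss uncertain.

**Lemma 2:** Under the hypotheses of Lemma 1, there are $\delta,v>0$ such that $I(P,W)\le R+\delta$ and $\mathbb E\ell(S,\psi(X))\le d+\delta$ imply

$$\mathbb E\operatorname{Var}\big(\ell(S,\psi(X))\mid X\big)\ge v.$$

*Proof:* If $\ell_a$ is not constant, the continuous function $\pi\mapsto D(\pi\|q_a)+\operatorname{Var}_\pi\ell_a$ is positive on the simplex. Indeed, its first term vanishes only if $\pi=q_a$, which has full support. Let $v_1>0$ be a common lower bound for these functions.

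A constant vector $\ell_a$ has value at least $\ell_{\max}$. Such actions are therefore used with probability at most $(d+\delta)/\ell_{\max}$. By (6), the expected conditional variance is at least

$$v_1\Big(1-\frac{d+\delta}{\ell_{\max}}\Big)-(1+\lambda)\delta,$$

which is positive for small $\delta$. ∎

Given $W$, let $\phi(x)$ minimize $\pi_x\cdot\rho_a$. For $\eta>0$, call $x$ *ambiguous* if $\pi_x\cdot\rho_a<\pi_x\cdot\rho_{\phi(x)}+\eta$ for some $a\ne\phi(x)$. Define the discounted loss

$$Y=\rho(S,\phi(X))-\eta\,\mathbf 1\{X\text{ is ambiguous}\}. \tag{8}$$

Whether or not $x$ is ambiguous,

$$\mathbb E[Y-\rho(S,a)\mid X=x]\le-\eta\qquad\text{for all }a\ne\phi(x). \tag{9}$$

We now show that a small fixed discount cannot bring the loss below the rate-distortion bound, even in exponential moments of small order. Put $f_t(y)=(e^{ty}-1)/t$ and $f_0(y)=y$.

**Lemma 3:** There are $\eta\in(0,1)$, $\tau\in(0,\eta/4]$, and $\delta_1>0$ such that, whenever $|R-R_0|\le\delta_1$, $I(P,W)\le R$, and $|t|\le\tau$,

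$$\mathbb Ef_t(Y)\ge\min_{V\in\mathcal V_R}\mathbb E_Vf_t(\rho).$$

*Proof:* Let $\ell=f_t\circ\rho\ge0$. For $|t|,|y|\le1$ we have $|f_t(y)-y|\le|t|$. Also, $D_\rho$ is continuous at $R_0$, where it equals $L$. Hence Lemma 1 applies to $\ell$ for all $(t,R)$ in a compact neighborhood of $(0,R_0)$. By (7), we may choose this neighborhood so that $\lambda$ stays in an interval $[\lambda_1,\lambda_2]\subset(0,\infty)$.

The vectors $\ell_a$ are distinct and $c\ge1$. By compactness in $(t,\lambda)$, there is a fixed $\gamma>0$ such that, for $a\ne a'$,

$$\sum_\theta\sqrt{q_a(\theta)q_{a'}(\theta)}\le1-\frac12\sum_\theta P(\theta)\Big(e^{-\lambda\ell(\theta,a)/2}-e^{-\lambda\ell(\theta,a')/2}\Big)^2\le e^{-\gamma}.$$

Consequently, for every $\pi$,

$$D(\pi\|P)-\pi\cdot\log c+\frac\lambda2\,\pi\cdot(\ell_a+\ell_{a'})=D\big(\pi\,\|\sqrt{q_aq_{a'}}\big)\ge\gamma. \tag{10}$$

Choose $\eta<1$ with $2\lambda_2\eta\le\gamma$. Then choose $\tau\le\eta/4$ and $\delta_1$ small enough to stay in the neighborhood. If $x$ is ambiguous, with $a=\phi(x)$ and competing action $a'$, then

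$$\mathbb E[f_t(Y)\mid x]\ge\pi_x\cdot\rho_a-\eta-\tau\ge\tfrac12\pi_x\cdot(\ell_a+\ell_{a'})-\tfrac32\eta-2\tau\ge\tfrac12\pi_x\cdot(\ell_a+\ell_{a'})-2\eta.$$

Using (10) for ambiguous letters and (5) for the others, we get

$$D(\pi_x\|P)-\pi_x\cdot\log c+\lambda\,\mathbb E[f_t(Y)\mid x]\ge0$$

for every $x$. Averaging yields $\lambda\,\mathbb Ef_t(Y)\ge\mathbb E\log c(S)-R=\lambda D_\ell(R)$. ∎

The following is a form of Cramér's classical estimate [12]. We include the proof because we need uniform constants.

**Lemma 4:** For each $v>0$ there is $u_0>0$ with the following property. Let $Y\in[-1,1]$ have variance $\sigma^2\ge v$, and let $u=L-\mathbb EY$ satisfy $|u|\le u_0$. Then the infimum defining $J(Y)$ is attained at a unique $t=O(|u|)$ having the sign of $u$, and $\zeta=\zeta(Y)=u/\sigma+O(u^2)$. For independent copies $Y_i$ and all $n\ge1$,

$$\Pr\Big[\sum_{i=1}^nY_i>nL\Big]=Q(\sqrt n\,\zeta)+O\big(n^{-1/2}e^{-n\zeta^2/2}\big).$$

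The implied constants depend only on $v$.

*Proof:* The function $\Lambda(t)=\log\mathbb Ee^{t(Y-L)}$ is strictly convex, with $\Lambda'(0)=-u$, $\Lambda''(0)=\sigma^2$, and $|\Lambda'''|\le8$. For small $u_0$, its derivative vanishes at a point $t=u/\sigma^2+O(u^2)$, where $\sigma_t^2=\Lambda''(t)\ge v/2$. Expanding $\Lambda(0)=0$ about $t$ gives $\zeta=t\sigma_t(1+O(|t|))$. This proves the first assertions.

Let $t>0$ and $\Sigma=\sum_i(Y_i-L)$. Tilt each $Y_i$ by the density $e^{t(Y_i-L)-\Lambda(t)}$. The function $y\mapsto e^{-ty}\mathbf 1\{y>0\}$ has total variation two, so the Berry–Esseen theorem gives

$$\Pr[\Sigma>0]=e^{-n\zeta^2/2}\,\tilde{\mathbb E}[e^{-t\Sigma};\Sigma>0]=e^{-n\zeta^2/2}\big\{\Gamma(\sqrt n\,t\sigma_t)+O(n^{-1/2})\big\},$$

where

$$\Gamma(w)=e^{w^2/2}Q(w)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-wy-y^2/2}\,dy.$$

Since $|\Gamma'(w)|\le w^{-2}$ for $w>0$, replacing $t\sigma_t$ by $\zeta$ changes $\Gamma$ by $O(n^{-1/2})$. For $t<0$, apply the same argument to $\Pr[\Sigma\le0]$. The case $t=0$ is the Berry–Esseen theorem itself. ∎

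Apply Lemma 1 with $\ell=\rho$ and $R=R_0$, and call the resulting multiplier $\lambda_0$. By (6), a test channel attains $R_0$ exactly when its joint law $p$ satisfies the linear equations

$$p(\theta,a)=p(a)q_a(\theta),\qquad\sum_{\theta,a}p(\theta,a)\rho(\theta,a)=L. \tag{11}$$

We call such channels *optimal*. Every action that an optimal channel uses is used in every state. Its loss cannot be constant, since an action would then have loss identically $L$, contrary to (1). In particular, $R_\infty>R_0$.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme standard deviations of the loss over optimal channels. By compactness, $\sigma_{\min}>0$.

**Theorem 1:** As $\xi=R-R_0\to0$,

$$z(R)=\begin{cases}\xi/(\lambda_0\sigma_{\min})+O(\xi^2),&\xi\ge0,\\ \xi/(\lambda_0\sigma_{\max})+O(\xi^2),&\xi\le0.\end{cases}$$

For small $|\xi|$ the supremum in (3) is attained. Every maximizer has mean loss $L+O(|\xi|)$ and loss variance at least $\sigma_{\min}^2/2$.

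*Proof:* Let $V^*$ be optimal, with standard deviation $\sigma^*$. Set $V_\beta(a|\theta)\propto V^*(a|\theta)e^{-\beta\rho(\theta,a)}$ and $u_\beta=L-\mathbb E_{V_\beta}\rho$. The derivative of $u_\beta$ at zero is $\mathbb E_{V^*}\operatorname{Var}(\rho\mid S)$. This is positive, since otherwise $V^*$ would use a single action, contrary to (1).

The smooth function $I(P,V_\beta)-R_0-\lambda_0u_\beta$ vanishes at zero and is nonnegative by (6), so it is $O(\beta^2)$. We can therefore choose $\beta=O(|\xi|)$ with $I(P,V_\beta)=R$ and $u_\beta=\xi/\lambda_0+O(\xi^2)$. Lemma 4 gives

$$z(R)\ge\frac{\xi}{\lambda_0\sigma^*}-O(\xi^2). \tag{12}$$

Taking $\sigma^*=\sigma_{\min}$ or $\sigma_{\max}$ proves the lower bound.

Now take any $V\in\mathcal V_R$, with joint law $p$. Put $u=L-\mathbb E_V\rho$ and $h=\xi-\lambda_0u$. By (6), $h\ge\sum_ap(a)D(\pi_a\|q_a)\ge0$, so $u\le\xi/\lambda_0$. If $u<0$, Hoeffding's lemma gives $\zeta(V)\le2u$. In view of (12), only the compact set of channels with $|u|\le C|\xi|$ matters in (3), for a suitable constant $C$. On this set $h=O(|\xi|)$.

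Pinsker's inequality remains valid when its second argument is a subprobability, as one sees by adding a letter for the missing mass. Hence

$$\sum_{\theta,a}|p(\theta,a)-p(a)q_a(\theta)|\le\sqrt{2h}.$$

Hoffman's theorem [13] states that the distance to the solution set of a fixed, finite, consistent system of linear equations and inequalities is at most a constant times the largest violation. Apply it to (11), together with $p\ge0$ and the marginal constraint. It gives an optimal joint law within $O(\sqrt h+|u|)$ of $p$. Let $\sigma^*$ now denote the standard deviation of the loss under that law. Then $V$ has standard deviation $\sigma^*+O(\sqrt h+|u|)$, which proves the variance assertion. By Lemma 4,

$$\zeta(V)=\frac{\xi-h}{\lambda_0\sigma^*}+O\big(|\xi|\sqrt h+\xi^2\big)\le\frac{\xi}{\lambda_0\sigma^*}+O(\xi^2),$$

where the last step maximizes a quadratic in $\sqrt h$. This is the upper bound. Finally, the minimizing tilts are bounded on our compact set, so $\zeta$ is continuous there and attains its maximum. ∎

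We close this section by showing that (2) is a finite-dimensional problem.

**Theorem 2:** The supremum in (2) is unchanged by the restriction $k\le|\mathcal X|\le|\Theta|+1$.

*Proof:* Fix $\nu$ and the posteriors $\pi_x$. Vary the weights $\mu(x)\ge0$ while preserving $\sum_x\mu(x)\pi_x=P$ and the value of $\sum_x\mu(x)D(\pi_x\|P)$. Each such choice defines an observation with the same mutual information. The sum inside the logarithm in (2) is linear in $\mu$, and there are $|\Theta|+1$ equations. Thus some minimizer has at most $|\Theta|+1$ nonzero weights.

For this observation, $\nu$ enters only through a point in the convex hull of the connected curve $\{(\kappa_x(t))_x:t\ge0\}\subset\mathbb R^{|\mathcal X|}$. By the Fenchel–Eggleston theorem, $|\mathcal X|$ points of the curve suffice to represent it. ∎

## III. Main Theorems

We first record two standard estimates.

**Lemma 5:** Let $U$ be a sum of $N\ge1$ independent, finitely valued variables, each confined to an interval of length one.

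a) Every interval of length $l$ has probability at most $C(1+l)/\sqrt{1+\operatorname{Var}U}$, where $C$ is absolute.

b) For every real $y$, $\Pr[U>y-2\sqrt N]\ge\frac34\inf_{t\ge0}\mathbb Ee^{t(U-y)}$.

*Proof:* Part a) is trivial if $\operatorname{Var}U\le1$. Otherwise it follows from the Berry–Esseen theorem, since each third absolute central moment is at most the corresponding variance.

For b), put $y'=y-\sqrt N$. Under every exponential tilt, $U$ has variance at most $N/4$. It therefore differs from its mean by less than $\sqrt N$ with probability at least $3/4$. This settles the case $y'\le\mathbb EU$. If $y'\ge\max U$, the infimum is zero. In the remaining case, choose $t>0$ with tilted mean $y'$. Undoing the tilt gives $\Pr[|U-y'|<\sqrt N]\ge\frac34e^{-ty}\,\mathbb Ee^{tU}$. ∎

The first main theorem identifies the best speed of convergence above the threshold. As in [2], the rule depends on the empirical distribution of the data. The converse changes the law of the observations one stage at a time, in the spirit of Blackwell's approachability theorem [14] and Haroutunian's feedback bound [15].

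**Theorem 3 (Decisionmaking Theorem):** Assume (1), and let $R_0<R<R_\infty$. Then $0<E(R)<\infty$, and there is $C=C(P,\rho,L,R)$ such that, for all $n\ge2$,

$$e^{-nE(R)-C\sqrt{n\log n}}\le\epsilon_n^{\rm ad}(R)\le\epsilon_n(R)\le e^{-nE(R)}.$$

*Proof:* Fix $W$ and $\nu$. On seeing $x^n$, choose $j$ to minimize $\sum_i\kappa_{x_i}(t_j)$, and then choose each $a_i$ to minimize $m_{x_i}(t_j,a)$. The conditional Chernoff bound gives

$$\Pr[T>nL\mid x^n]\le\exp\Big(\min_j\sum_i\kappa_{x_i}(t_j)\Big)\le\prod_i\exp\Big(\sum_j\nu_j\kappa_{x_i}(t_j)\Big).$$

Averaging over $x^n$ and optimizing over $W$ and $\nu$ proves the upper bound. Since $D_\rho(R)<L$, we also have $E(R)\ge E_1(R)>0$.

For the lower bound, write $E=E(R)$. Since $R<R_\infty$, compactness gives $p=\min_{V\in\mathcal V_R}\Pr_V[\rho>L]>0$. Every observation with $I(P,W)\le R$ therefore satisfies

$$\sum_x\mu(x)\min_a\pi_x\{\rho_a>L\}\ge p. \tag{13}$$

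As $m_x(t,a)\ge\pi_x\{\rho_a>L\}$ for $t\ge0$, it follows that $E\le\log(1/p)$. Let $g$ be the least positive value of $\rho-L$, and set

$$y=\sqrt{2n\log n},\qquad w=y+1+E,\qquad K=\Big\lceil\frac{w+2\sqrt n}{g}\Big\rceil,\qquad N=n-K.$$

Successive conditioning in (13) gives $\epsilon_n^{\rm ad}(R)\ge p^n$. We may thus disregard the finitely many $n$ with $N<1$.

Fix an adaptive procedure, and let $\kappa_i$ be the function $\kappa$ belonging to the posterior at stage $i$. The procedure fails if the first $N$ losses sum to more than $NL-Kg$ and each of the last $K$ losses exceeds $L$. Given $X^n$, these events are independent. By Lemma 5b), the first has conditional probability at least $\frac34\inf_{t\ge0}\exp(tw+\sum_{i\le N}\kappa_i(t))$, whatever the actions are. This bound depends only on $X^N$. Applying (13) to the last $K$ stages, we obtain

$$\Pr[T>nL]\ge\frac34\,p^K\,\mathbb E\inf_{t\ge0}\exp\Big(tw+\sum_{i\le N}\kappa_i(t)\Big). \tag{14}$$

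For any observation with $I(P,W)\le R$, consider

$$D(\tilde\mu\|\mu)-\sum_x\tilde\mu(x)\sum_j\nu_j\kappa_x(t_j).$$

This expression is affine in $\nu$, and continuous and convex in $\tilde\mu$ on a compact simplex. Its minimum over $\tilde\mu$ is the expression in braces in (2), which is at most $E$. By the minimax theorem, there is a single $\tilde\mu$ such that

$$\sum_x\tilde\mu(x)\kappa_x(t)\ge D(\tilde\mu\|\mu)-E\qquad\text{for all }t\ge0. \tag{15}$$

Taking $t=0$ shows that $D(\tilde\mu\|\mu)\le E$.

Generate $X^N$ under a new law, using at each stage the distribution $\tilde\mu_i$ associated with the current matrix $W_i$. Put

$$Z=\sum_{i\le N}\big(E-D(\tilde\mu_i\|\mu_i)\big)\in[0,NE].$$

For $t>0$, each $\kappa_i(t)/t$ lies in $[-L,1-L]$. By (15), the Azuma–Hoeffding inequality, and a union bound, the event

$$\Omega=\Big\{\sum_{i\le N}\frac{\kappa_i(t)}t\ge-y-\frac Zt\quad\text{for }t=\frac1n,\frac2n,\dots,\frac{n^2}n\Big\}$$

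has probability $q\ge1-n^2e^{-2y^2/N}\ge1-n^{-2}$ under the new law.

Next we pass from the grid to all $t$. If $\Lambda(t)=\log m_x(t,a)$, then

$$\frac{d}{dt}\frac{\Lambda(t)}t=\frac1{t^2}\int_0^ts\Lambda''(s)\,ds\in[0,\tfrac18].$$

Hence $\kappa_i(t)/t$ is nondecreasing and $\frac18$-Lipschitz. On $\Omega$, rounding up to the grid gives $\sum_i\kappa_i(t)/t\ge-y-1-Z/t$ for $0<t\le n$. For $t>n$, monotonicity gives the lower bound $-y-E$. The infimum in (14) is therefore at least $e^{-Z}$ on $\Omega$.

Let $\imath$ be the log-likelihood ratio of the new law of $X^N$ to the old one. The chain rule gives $\tilde{\mathbb E}[Z+\imath]=NE$. The log-sum inequality gives $\tilde{\mathbb E}[\imath;\Omega^c]\ge-1/e$, so $\tilde{\mathbb E}[Z+\imath;\Omega]\le NE+1$. By Jensen's inequality,

$$\mathbb E[e^{-Z};\Omega]\ge\tilde{\mathbb E}[e^{-Z-\imath};\Omega]\ge q\,e^{-(NE+1)/q}\ge e^{-nE-O(1)}.$$

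Substituting this in (14), with $K=O(\sqrt{n\log n})$, completes the proof. ∎

By Theorem 2, neither adaptivity nor observation alphabets larger than $|\Theta|+1$ improve the exponent. We turn to rates below the threshold.

**Theorem 4 (Strong Converse Theorem):** Assume (1), and let $0<R<R_0$. There are $c_1,c_2>0$, depending on $P,\rho,L,R$, such that, for all $n\ge1$,

$$\frac{c_1}{\sqrt n}e^{-nF(R)}\le1-\epsilon_n(R)\le1-\epsilon_n^{\rm ad}(R)\le\frac{c_2}{\sqrt n}e^{-nF(R)}.$$

*Proof:* Write $F=F(R)$ and $t=t_R<0$. The Bahadur–Rao theorem [16] states that, for a finitely valued $Y$ with $\min Y<L<\mathbb EY$, the probability $\Pr[\sum_iY_i\le nL]$ has exact order $n^{-1/2}e^{-nJ(Y)}$. The loss under $V_R$ meets these conditions, because its mean exceeds $L$ and its tilted mean equals $L$. Observing through $V_R$ and taking $a_i=X_i$ proves the lower bound.

For the upper bound, let $v_x(a)\le1/4$ be the variance of $\rho_a$ under the law proportional to $\pi_xe^{t\rho_a}$. We claim that there is $\gamma>0$ such that every observation with $I(P,W)\le R$ satisfies

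$$\mathbb E\max_am_X(t,a)\le e^{-F},\qquad\mathbb E\max_a\big\{m_X(t,a)e^{-v_X(a)}\big\}\le e^{-F-2\gamma}. \tag{16}$$

The first inequality follows from (4). For the second, let $\psi(x)$ attain the maximum, and put $\ell=f_t\circ\rho$. Then

$$e^{t(\rho-L)}=e^{-tL}(1+t\ell),\qquad e^{-F}=e^{-tL}\big(1+tD_\ell(R)\big).$$

We have $D_\ell(R)>\ell_{\min}$, since otherwise some $V\in\mathcal V_R$ would take a best action in every state, contradicting $R<R_0$. Let $\delta$ and $v$ be given by Lemma 2. There are two cases.

If $\mathbb E\ell(S,\psi(X))>D_\ell(R)+\delta$, then $\mathbb Em_X(t,\psi(X))\le e^{-F}-|t|\delta$.

Otherwise Lemma 2 applies. Since $f_t$ is 1-Lipschitz on $[0,1]$, it gives $\mathbb E\operatorname{Var}(\rho(S,\psi(X))\mid X)\ge v$. The tilted posterior is at least $e^t\pi_x$, so $\mathbb Ev_X(\psi(X))\ge e^tv$. Using $m_x(t,a)\ge e^t$ and $1-e^{-s}\ge s/2$ on $[0,1]$, we find that the second expectation in (16) is at most $e^{-F}-e^{2t}v/2$. This proves the claim.

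Now fix an adaptive procedure. Let $m_i$ and $v_i$ be the values of $m$ and $v$ at the posterior and the action of stage $i$, and put $G=\sum_iv_i$. Given $X^n$, tilt each posterior as above. Applying Lemma 5a) to successive unit intervals below $nL$ gives

$$\Pr[T\le nL\mid X^n]=\Big(\prod_im_i\Big)\tilde{\mathbb E}\big[e^{|t|(T-nL)};T\le nL\mid X^n\big]\le\frac{C\prod_im_i}{\sqrt{1+G}}.$$

Moreover, $(1+G)^{-1/2}\le(\gamma n)^{-1/2}+e^{\gamma n-G}$. In each of the two resulting products, replace every factor by its maximum over actions, and apply (16) by successive conditioning. We obtain

$$\Pr[T\le nL]\le Ce^{-nF}\big((\gamma n)^{-1/2}+e^{-\gamma n}\big),$$

as required. ∎

The third main theorem describes the transition between these two regimes. In it, $R$ may depend on $n$.

**Theorem 5 (Threshold Theorem):** Assume (1). There are $\delta,C>0$, depending only on $P,\rho,L$, such that, for all $n\ge1$ and $|R-R_0|\le\delta$,

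$$\Big|\epsilon_n(R)-Q\big(\sqrt n\,z(R)\big)\Big|\le\frac C{\sqrt n}\,e^{-nz(R)^2/2}. \tag{17}$$

The upper bound on $\epsilon_n(R)$ is achieved with $\mathcal X=\mathcal A$ and $a_i=X_i$.

*Proof:* For the upper bound, observe through a maximizer in (3). By Theorem 1, Lemma 4 applies to it with uniform constants when $\delta$ is small.

For the lower bound, take $\eta,\tau,\delta_1$ from Lemma 3. Take $\delta_2,v$ from Lemma 2 with $\ell=\rho$ and rate $R_0$. Decrease $\delta_2$ so that Lemma 4 applies, with $|t|\le\tau$, whenever the variance is at least $v$ and $|u|\le\delta_2$. Choose $\delta\le\min(\delta_1,\delta_2)$ so that $|R-R_0|\le\delta$ implies

$$D_\rho(R)\ge L-\delta_2,\qquad|z(R)|\le\delta_2,\qquad|t_R|\le\tau\ \text{ if }R<R_0.$$

The last condition is available by Theorem 1 and Lemma 4 applied to $V_R$. Fix an observation with $I(P,W)\le R$ and any compound rule.

*Step 1: Observations with large Bayes risk.* Suppose that $\mathbb E\rho(S,\phi(X))>L+\delta_2$. Apply Hoeffding's lemma given $X^n$, use $\pi_{X_i}\cdot\rho_{a_i}\ge\pi_{X_i}\cdot\rho_{\phi(X_i)}$, and apply the lemma again to $X^n$. For $s>0$ this gives $\mathbb Ee^{-s(T-nL)}\le e^{-ns\delta_2+ns^2/4}$. With $s=2\delta_2$,

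$$\Pr[T\le nL]\le e^{-n\delta_2^2}\le Cn^{-1/2}e^{-nz(R)^2/2},$$

which implies the required lower bound. From now on, assume that the Bayes risk is at most $L+\delta_2$.

*Step 2: The discounted loss.* Let $Y$ be given by (8). Lemma 2 gives $\operatorname{Var}Y\ge\mathbb E\operatorname{Var}(Y\mid X)\ge v$. Lemma 3 at zero tilt gives $\mathbb EY\ge D_\rho(R)$, so $|L-\mathbb EY|\le\delta_2$. Thus Lemma 4 applies to $Y$, and its minimizing tilt satisfies $|t|\le\tau$. We claim that

$$\zeta(Y)\le z(R). \tag{18}$$

If $\mathbb EY\le L$, then $R\ge R_0$ and $t\ge0$. Lemma 3 gives $\mathbb Ee^{t(Y-L)}\ge\min_VM_V(t)$, so $J(Y)\le E_1(R)$. If $\mathbb EY>L$ and $R\ge R_0$, then $\zeta(Y)<0\le z(R)$. Finally, if $\mathbb EY>L$ and $R<R_0$, Lemma 3 at $t_R$ and (4) give $\mathbb Ee^{t_R(Y-L)}\le e^{-F(R)}$, so $J(Y)\ge F(R)$. In each case (18) follows from (3).

*Step 3: The gain of the compound rule.* Let $Y_i$ be the discounted loss at stage $i$, and put $\Sigma=\sum_i(Y_i-L)$. We show that

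$$\Pr[\Sigma>0,\ T\le nL]\le Cn^{-1/2}e^{-nJ(Y)}. \tag{19}$$

Define

$$B=\{i:a_i\ne\phi(X_i)\},\qquad b=|B|,\qquad\Delta=\sum_{i\in B}\big(Y_i-\rho(S_i,a_i)\big).$$

Since $T-nL\ge\Sigma-\Delta$, the event in (19) implies $0<\Sigma\le\Delta$. Tilt each pair $(S_i,X_i)$ by the density $e^{tY_i}/\mathbb Ee^{tY}$. The probability in (19) is then at most

$$e^{-nJ(Y)}\,\tilde{\mathbb E}\big[e^{\tau\Delta};\,0<\Sigma\le\Delta\big]. \tag{20}$$

Condition on $X^n$, which fixes $B$. The states remain independent under the tilt, and each posterior changes in $\ell^1$ norm by at most $e^\tau-1\le\eta/2$. By (9), every summand of $\Delta$ has tilted conditional mean at most $-\eta/2$. It also lies in an interval of length two. Hoeffding's lemma therefore gives

$$\tilde{\mathbb E}\big[e^{\eta\Delta/2}\mid X^n\big]\le e^{-b\eta^2/8}. \tag{21}$$

Let $G$ be the sum of the tilted conditional variances of all the $Y_i$, and let $G'$ be the same sum over $i\notin B$. Then $1+G\le(1+b)(1+G')$. Condition further on $(S_i)_{i\in B}$, which fixes $\Delta$. If $\Delta>0$, Lemma 5a) bounds the conditional probability of $0<\Sigma\le\Delta$ by $C(1+\Delta)/\sqrt{1+G'}$. Also, $(1+\Delta)e^{\tau\Delta}\le Ce^{\eta\Delta/2}$, because $\tau\le\eta/4$. Together with (21), this yields

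$$\tilde{\mathbb E}\big[e^{\tau\Delta};\,0<\Sigma\le\Delta\mid X^n\big]\le\frac{C\sqrt{1+b}\;e^{-b\eta^2/8}}{\sqrt{1+G}}\le\frac{C'}{\sqrt{1+G}}.$$

The last bound no longer involves the rule. Under the tilted law, $G$ is a sum of $n$ independent, identically distributed variables in $[0,1]$. Their mean is $\min_f\tilde{\mathbb E}(Y-f(X))^2\ge e^{-2\tau}v$, since the tilting density is at least $e^{-2\tau}$. By Chebyshev's inequality, $G<ne^{-2\tau}v/2$ has probability $O(1/n)$. Hence $\tilde{\mathbb E}(1+G)^{-1/2}=O(n^{-1/2})$, and (20) proves (19).

*Step 4: Completion.* By (19) and Lemma 4,

$$\Pr[T>nL]\ge Q\big(\sqrt n\,\zeta(Y)\big)-C_1n^{-1/2}e^{-n\zeta(Y)^2/2},$$

where $C_1$ depends only on $\eta$ and $v$. Differentiation shows that the right side decreases in $\zeta(Y)$ on $(-\infty,1/(C_1\sqrt{2\pi})]$. Decrease $\delta$ so that $z(R)$ lies in this interval. By (18), we may then replace $\zeta(Y)$ by $z(R)$. ∎

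Since $e^{-w^2/2}=O((1+|w|)Q(|w|))$, the relative error in (17) is $O(|z(R)|+n^{-1/2})$ for both failure and success. It tends to zero along every sequence $R_n\to R_0$, which includes the whole moderate-deviation range. For fixed $R>R_0$ sufficiently close to $R_0$, it also follows that $E(R)=E_1(R)$ and that $\epsilon_n(R)$ has exact order $n^{-1/2}e^{-nE(R)}$.

**Corollary 1:** Assume (1), fix $\epsilon\in(0,1)$, and let $R_n^*=\inf\{R:\epsilon_n(R)\le\epsilon\}$. Then

$$nR_n^*=nR_0+\lambda_0\sigma_\epsilon\sqrt n\,Q^{-1}(\epsilon)+O(1),$$

where $\sigma_\epsilon=\sigma_{\min}$ for $\epsilon\le1/2$ and $\sigma_\epsilon=\sigma_{\max}$ otherwise.

*Proof:* Let $R^\pm=R_0+\lambda_0\sigma_\epsilon Q^{-1}(\epsilon)/\sqrt n\pm K/n$. For large $n$, Theorem 1 gives

$$\sqrt n\,z(R^\pm)=Q^{-1}(\epsilon)\pm\frac K{\lambda_0\sigma^\pm\sqrt n}+O(n^{-1/2}),$$

with $\sigma^\pm\in\{\sigma_{\min},\sigma_{\max}\}$. The implied constant does not depend on $K$ once $n\ge K^2$. For a sufficiently large fixed $K$, (17) gives $\epsilon_n(R^+)<\epsilon<\epsilon_n(R^-)$ for all large $n$. The result follows because $\epsilon_n$ is nonincreasing. ∎

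Finally, we show that Theorem 5 cannot extend to all rates, and that more than one tilt is needed in (2).

**Theorem 6:** For every $M>0$ there is a problem with four states and six actions, satisfying (1), and a rate $R\in(R_0,R_\infty)$ such that $E_1(R)<3$ and $E(R)>M$.

*Proof:* Let $P=(\frac14,\frac14,\frac{1-\beta}2,\frac\beta2)$ on $\{1,2,3,4\}$, where $0<\beta<\frac12$. Form the groups $\{1,2\}$ and $\{3,4\}$. An action names either a state or a group. A wrong answer costs $1$, and a correctly named state costs $0$. A correctly named group costs $\frac12-g$ for the first group and $\frac12+g$ for the second, where $0<g<\frac12$. Take $L=\frac12$ and $R=\log2$. Condition (1) holds.

Observe the group, which costs exactly $R$ nats. Naming the first group when it occurs, and state 3 otherwise, has mean loss below $L$. Thus $R>R_0$. Use this rule if the second group occurs more than $n/2$ times. Otherwise name all the groups, which guarantees $T\le nL$. Failure then requires more than $n/4$ occurrences of state 4, so

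$$\epsilon_n(R)\le2^n\beta^{n/4}. \tag{22}$$

Now consider $V\in\mathcal V_R$. If its answer is never wrong, the answer determines the group. This uses the whole information budget, so the answer is independent of the state given the group. It can then never name a state, and must always name the correct group.

By compactness, there is therefore $p>0$, depending on $\beta$ but not on $g$, such that every $V\in\mathcal V_R$ satisfies one of two alternatives. Either it correctly names the second group with probability at least $1/4$, or it is wrong with probability at least $p$. In particular, $R<R_\infty$. Theorem 3 and (22) give $E(R)\ge\frac14\log(1/\beta)-\log2$, which exceeds $M$ for small $\beta$. Fix such a $\beta$.

Under the first alternative, $M_V(t)\ge1/4$ for all $t\ge0$. For the second, note that the conditional entropy of $S$ given the answer is at least $\frac12\log2>0.34$. Fano's bound for four states and error probability $1/16$ is less than $0.31$. Hence the loss is nonzero with probability at least $1/16$, and for $t\ge0$,

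$$M_V(t)\ge\max\Big\{\frac{e^{-gt}}{16},\ pe^{t/2}\Big\}\ge16^{-1/(1+2g)}\,p^{2g/(1+2g)}.$$

For small $g$, the right side exceeds $1/20$. Thus $E_1(R)\le\log20<3$. ∎

## IV. Conclusion

For finite decision problems and interior loss levels, we have determined the optimal failure exponent above the information threshold of [1], and the exact order of the success probability at positive rates below it. Adaptive observation with the same budget at every stage changes neither result. In the nonadaptive model, a single Gaussian formula covers a whole neighborhood of the threshold, and the total information required for a fixed failure probability has no logarithmic term. Letterwise rules suffice in that neighborhood, although farther above the threshold their exponent can be worse by an arbitrarily large factor.

We have not determined the subexponential factor in Theorem 3 at all rates, nor the second-order threshold for adaptive observations.
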